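# A short proof of the So–Ye theorem on Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract** So and Ye proved that a connected sensor network with exact distance data is uniquely localizable if and only if the maximum rank of a solution of its semidefinite programming (SDP) relaxation equals the dimension $d$ of the network. We give a self-contained proof that consists of one choice of orthonormal basis and one use of the parallelogram law. Connectivity is not needed. The same two steps show that, for a feasible relaxation, the supremum of the relaxation gap at a sensor is one quarter of the squared diameter of its possible positions, taken over all dimensions.

**Keywords** Sensor network localization · Unique localizability · Semidefinite programming · Gram matrix

**Mathematics Subject Classification** 51K05 · 52C25 · 90C22

## 1 Introduction

The *Graph Realization* problem asks for points in Euclidean space with some of their pairwise distances prescribed. In the *Sensor Network Localization* problem, certain points of $\mathcal R^d$, the *anchors*, are given, and the others, the *sensors*, must be recovered from the distances. The problem is NP-hard already in the plane [4]. Biswas and Ye [6] proposed an SDP relaxation for it, and one would like to know when this relaxation loses nothing.

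So and Ye [13, Theorem 2] gave the answer for connected networks with exact distances. The maximum rank of a solution is $d$ precisely when the network is *uniquely localizable*. This means that the network has exactly one realization in $\mathcal R^d$, and acquires no other when the sensors may move into higher dimensions.

### 1.1 Our contribution

We give a simpler proof of this theorem, valid for connected and disconnected networks alike. Call a realization *flat* if all its sensors lie in $\mathcal R^d$. In a suitable basis, both SDP conditions of the theorem say that realizations exist and all are flat. Unique localizability appears to ask for more, namely uniqueness in $\mathcal R^d$. But if $X+W$ and $X-W$ are realizations in $\mathcal R^d$, then stacking $X$ on top of $W$ gives a realization in $\mathcal R^{2d}$, and flatness forces $W=\mathbf 0$.

This argument needs no Schur complement, no convex combination of SDP solutions and no boundedness estimate. It also gives a quantitative statement for individual sensors.

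Both ingredients are classical. The passage between distances and Gram matrices goes back to Schoenberg [11] and Young and Householder [15], and the reading of SDP solutions as realizations in higher dimensions is in [13]. The stacked configuration is the halfway point of the motion of Bezdek and Connelly [5, Lemma 1], who credit Alexander [1]. Apart from [13], the closest argument we know is Connelly and Gortler's proof [7, Theorem 5.1] of a theorem of Alfakih [2] on frameworks without anchors, which uses a rotated copy of the same configuration. Our contribution is to reduce the whole So–Ye theorem to these two facts.

### 1.2 Outline of the paper

Sections 2 and 3 state the problem and its relaxation. Section 4 contains the entire proof. Section 5, on which that proof does not depend, treats individual sensors. Section 6 compares the proof with earlier ones, and Sect. 7 concludes.

## 2 Preliminaries

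We write $(A;B)$ for $A$ stacked on top of $B$, and $e_j$ for the $j$th standard basis vector of $\mathcal R^n$. The notation $Z\succeq\mathbf 0$ means that $Z$ is symmetric positive semidefinite or, equivalently, that it is the Gram matrix of a list of vectors.

Fix $d,n\ge1$. A network consists of anchors $a_1,\dots,a_m\in\mathcal R^d$, anchor–sensor distances $\bar d_{kj}$ for $(k,j)\in N_a$, and sensor–sensor distances $d_{ij}$ for $(i,j)\in N_x$. For $h\ge d$, a *realization in $\mathcal R^h$* is a matrix $P=[p_1\ \cdots\ p_n]\in\mathcal R^{h\times n}$ satisfying

$$
\begin{aligned}
\|(a_k;\mathbf 0)-p_j\|^2&=\bar d_{kj}^{\,2} &&\forall (k,j)\in N_a,\\
\|p_i-p_j\|^2&=d_{ij}^2 &&\forall (i,j)\in N_x.
\end{aligned}\tag{1}
$$

When no space is named, any $h\ge d$ is allowed. We split $P=(X;W)$, where $X$ consists of the first $d$ rows, and call $P$ *flat* if $W=\mathbf 0$. For $h=d$ the block $W$ is empty and counts as zero.

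To treat both kinds of measurement together, we attach to each measurement $t$ a triple

$$
(u_t,v_t,\ell_t)=(a_k,\,-e_j,\,\bar d_{kj})\qquad\text{or}\qquad(u_t,v_t,\ell_t)=(\mathbf 0,\,e_i-e_j,\,d_{ij}),
$$

according to its kind. Then (1) reads

$$
\|u_t+Xv_t\|^2+\|Wv_t\|^2=\ell_t^2\qquad\forall t.\tag{2}
$$

## 3 Semidefinite programming method

The relaxation of [6], which is problem (3) of [13], has a constant objective. Its *solutions* are the matrices $Z$ of order $d+n$ such that

$$
Z=\begin{pmatrix}I_d&X\\X^{\mathrm T}&Y\end{pmatrix}\succeq\mathbf 0,
\qquad (u_t;v_t)^{\mathrm T}Z\,(u_t;v_t)=\ell_t^2\quad\forall t.\tag{3}
$$

The relaxation is *feasible* if it has a solution. A *max-rank solution* is one of the largest possible rank.

## 4 Analysis of the SDP relaxation

We first describe all the solutions.

**Proposition 1** *The solutions of* (3) *are exactly the matrices*

$$
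M^{\mathrm T}M=\begin{pmatrix}I_d&X\\X^{\mathrm T}&X^{\mathrm T}X+W^{\mathrm T}W\end{pmatrix},
\qquad M=\begin{pmatrix}I_d&X\\\mathbf 0&W\end{pmatrix},\tag{4}
$$

*where $(X;W)$ is a realization.*

*Proof* A positive semidefinite matrix with leading block $I_d$ is the Gram matrix of vectors whose first $d$ are orthonormal. Expressed in an orthonormal basis that starts with those $d$, the vectors are the columns of a matrix $M$ of the shape in (4). Conversely, for any $M$ of that shape, $M^{\mathrm T}M$ is positive semidefinite with leading block $I_d$. Since $M(u_t;v_t)=(u_t+Xv_t;\,Wv_t)$, the equations in (3) for $Z=M^{\mathrm T}M$ are the equations (2). □

**Definition 1** (So and Ye [13]) *A network is uniquely localizable if it has exactly one realization $\bar X$ in $\mathcal R^d$ and, for every $h>d$, its only realization in $\mathcal R^h$ is $(\bar X;\mathbf 0)$.*

The theorem of So and Ye is the equivalence of the first three statements below.

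**Theorem 1** *For any network, the following are equivalent:*

1. *The network is uniquely localizable.*
2. *The relaxation* (3) *is feasible, and its max-rank solutions have rank $d$.*
3. *The relaxation* (3) *is feasible, and every solution satisfies $Y=X^{\mathrm T}X$.*
4. *The network has a realization, and every realization is flat.*

*Proof* In (4) we have

$$
\operatorname{Rank}(M^{\mathrm T}M)=\operatorname{Rank}(M)=d+\operatorname{Rank}(W),
\qquad Y-X^{\mathrm T}X=W^{\mathrm T}W.\tag{5}
$$

By Proposition 1, each of statements 2 and 3 is therefore equivalent to statement 4. Statement 1 implies statement 4 by definition.

Assume statement 4. Then a realization in $\mathcal R^d$ exists, and every realization is one in $\mathcal R^d$ padded with zeros. So it suffices to show that any two realizations in $\mathcal R^d$ coincide. Write them as $X+W$ and $X-W$. For each $t$, the parallelogram law gives

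$$
\|u_t+Xv_t\|^2+\|Wv_t\|^2
=\tfrac12\|u_t+(X+W)v_t\|^2+\tfrac12\|u_t+(X-W)v_t\|^2=\ell_t^2.\tag{6}
$$

By (2), $(X;W)$ is a realization in $\mathcal R^{2d}$. It is flat, so $W=\mathbf 0$. □

When these statements hold, Proposition 1 shows that (3) has the single solution $[I_d\ \bar X]^{\mathrm T}[I_d\ \bar X]$, whose upper right block is the localization.

Two points of wording differ from [13]. Feasibility is a standing assumption in Sect. 4 of that paper, and we have written it into the statements. Also, statement 3 there refers to "the solution matrix", which we read as every solution, following [12, Theorem 1]. Reading it as a max-rank solution gives the same theorem: by (5), an individual solution has rank $d$ exactly when it satisfies $Y=X^{\mathrm T}X$.

## 5 Localizability of individual sensors

The same two steps measure how far a sensor is from being determined. Suppose that (3) is feasible, and let $x_j$ be the $j$th column of $X$. Define

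$$
\tau_j=\sup_Z\,\bigl(Y_{jj}-\|x_j\|^2\bigr),\qquad
\delta_j=\sup_{P,P'}\,\|p_j-p'_j\|.
$$

Here $Z$ ranges over the solutions of (3), and $P,P'$ range over pairs of realizations in a common $\mathcal R^h$, for all $h\ge d$. Both suprema lie in $[0,\infty]$.

**Theorem 2** *If* (3) *is feasible, then $\tau_j=\delta_j^2/4$ for every sensor $j$.*

*Proof* By Proposition 1, $\tau_j$ is the supremum of $\|We_j\|^2$ over all realizations $(X;W)$. By (2), $(X;-W)$ is a realization whenever $(X;W)$ is. The two positions of sensor $j$ are $2\|We_j\|$ apart, so $\delta_j^2\ge4\tau_j$.

Conversely, let $P,P'$ be realizations in $\mathcal R^h$. Applying (6) with the anchors regarded as points of $\mathcal R^h$ shows that $\bigl(\tfrac12(P+P');\,\tfrac12(P-P')\bigr)$ is a realization in $\mathcal R^{2h}$. Its rows after the first $d$ include all the rows of $\tfrac12(P-P')$. Hence $\tau_j\ge\|p_j-p'_j\|^2/4$. □

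The gap $Y_{jj}-\|x_j\|^2$ is the *individual trace*, which Biswas and Ye [6] use as an error indicator. Its vanishing at a relative interior solution is known to certify the position of the sensor; see Tseng [14] and the discussion in [10]. Eldar, Beck and Teboulle [9] maximize an expression of the same form to bound a worst-case estimation error. Theorem 2 gives the exact geometric meaning of this supremum once realizations in all dimensions are admitted.

## 6 A comparison of proofs

### 6.1 The original proof

The proof in [13] uses four arguments:

- The Schur complement criterion and the corresponding rank test relate $Z$ to $Y-X^{\mathrm T}X$.
- A factorization of $Y-X^{\mathrm T}X$ produces a realization in higher dimension.
- A separate proposition bounds $Y$ by propagating estimates along paths from the anchors. Connectivity enters here.
- For uniqueness, the rank test is applied to a convex combination of two solutions, and the resulting block identity is expanded to give $(X_1-X_2)^{\mathrm T}(X_1-X_2)=\mathbf 0$. This argument recurs in later work, such as [8, Appendix A].

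A fifth step is needed but left implicit: a non-flat realization yields a solution of rank greater than $d$.

The boundedness estimate can simply be deleted from that proof, so the main saving lies elsewhere. The choice of basis in Proposition 1 supplies the first, second and fifth steps at once, and the scalar identity (6) replaces the fourth. The two uniqueness arguments are related, since the matrix (4) of $(X;W)$ is the midpoint of those of $X+W$ and $X-W$. However, (6) produces the realization directly, so this midpoint is never formed, tested for rank or expanded.

### 6.2 The route through rigidity theory

A framework is *dimensionally rigid* if no framework with the same edge lengths has an affine span of larger dimension. In that case, every framework with those edge lengths is an affine image of it [2]. Connelly and Gortler [7] prove this in a few lines, by combining two configurations $p,q$ into $(p;q)/\sqrt2$.

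To deduce Theorem 1 in this way, one joins the anchors into a clique and shows that the affine map is the identity. That step is immediate when the anchors affinely span $\mathcal R^d$ (compare [3, Sect. 4]), and needs a further argument otherwise. One must then still translate between frameworks and solutions of (3). The half-sum and half-difference in (6) leave every anchor in place, so no clique, affine map or spanning hypothesis is needed.

## 7 Conclusion

The So–Ye theorem holds without connectivity and follows from two observations. The solutions of the relaxation are the Gram matrices (4) of realizations, and two distinct flat realizations produce a non-flat one.

The running-time statements in [13] come from combining the theorem with interior-point theory, and we add nothing to that part. Those algorithms solve (3) approximately, and exact computation is a separate question [7, Sect. 1.4]. It would be useful to identify networks for which a small residual in (3) guarantees a comparably small error in the sensor positions.
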